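\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}\usepackage{mathptmx}\usepackage[expansion=false]{microtype}
\usepackage{booktabs,enumitem,setspace}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Rsum}{R^{\mathrm{sum}}_n}
\newcommand{\Rind}{R^{\mathrm{ind}}_n}

\theoremstyle{plain}
\newtheorem{result}{Result}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\title{\bfseries How accurate can hybrid Mendelian randomization be?\\ The best case over all first stages with independent variants}
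\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
\noindent A hybrid Mendelian randomization study combines individual-level exposure data with per-variant summary statistics for the outcome. It can identify a nonlinear dose-response when the variants move the exposure in different ways. We determine how much accuracy such differences can ever supply. Suppose that the variants are mutually independent and common, the genotype--exposure law is known, a binary outcome is measured on $n$ people, and the curve has a bounded $s$th derivative, $s\ge2$. For every first stage and any number of variants, every estimator of the slope based on the per-variant genotype-by-outcome tables has worst-case error at least of order $(n\log n)^{-(s-1)/(2s+2)}$. A first stage constructed for each $n$ attains this order, logarithm included. With individual-level outcome data the best order is $n^{-(s-1)/(2s+1)}$, so summarizing the outcome costs a power of $n$ in the best case. We also find the exact order under a bound on the genotype--exposure mutual information and, separately, as genotypes become rare. The lower bound concerns the exact distribution of the tables and allows more variants than people. In a normal model for the summary statistics, releasing all genetic interactions up to a fixed order changes only the power of the logarithm.
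\end{abstract}

\section{Introduction}

Two-sample Mendelian randomization estimates a causal effect from variant--exposure and variant--outcome associations measured in different people~\cite{DaveySmith2003,Pierce2013}. Tchetgen Tchetgen~\cite{TT2026} has shown that under a nonlinear dose-response each variant estimates its own weighted average of the slope, so that a pooled estimate depends on the variants chosen. One remedy he proposes is the \emph{hybrid design}, in which the exposure sample is individual-level and the outcome sample remains a list of per-variant summary statistics. The weights can then be estimated, and a slope in the span of a finite basis is identified under a rank condition, which requires the weights to differ in shape. Related methods use individual-level outcomes~\cite{Sulc2022,ChenZhangCui2026}, or use outcome summary statistics and assume that one transformation of the exposure makes both stages linear~\cite{Dai2022}.

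The rank condition leaves open how far the remedy can go. Genome-wide studies offer thousands of variants, which may act on the mean, on the spread, at particular doses or through interactions. One might expect a rich enough collection to determine the curve as accurately as individual-level outcome data could. The minimax theory of nonparametric instrumental-variable regression~\cite{HallHorowitz2005,ChenReiss2011,ChenChristensen2018} does not settle this, because it takes the ill-posedness of the first stage as given. The question here is how small the ill-posedness can be.

We answer it for mutually independent variants, a binary outcome, a known first stage and curves with a bounded $s$th derivative. When genotype frequencies are bounded below, the minimax error for the slope, minimized over \emph{all} first stages and all numbers of variants, is of exact order $(n\log n)^{-(s-1)/(2s+2)}$ (Results~\ref{res:lower} and~\ref{res:upper}). The corresponding order for individual-level outcome data is $n^{-(s-1)/(2s+1)}$ (Proposition~\ref{prop:ind}). For $s=2$, error $\epsilon$ therefore takes an outcome sample of order $\epsilon^{-6}/\log(1/\epsilon)$ at best, against $\epsilon^{-5}$. For first stages made of one exclusive route per variant, the kind used in~\cite{TT2026}, the logarithm disappears. In each case the best first stage is allowed to depend on $n$.

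The proof has three ingredients. The first is the level-1 inequality for product measures~\cite{Talagrand1996,Chang2002}, which we use through the entropy argument of Impagliazzo, Moore and Russell~\cite{IMR2014}. A related decay of eigenvalues for Gaussian predictors is known in sliced inverse regression~\cite{HuangTianLin}. The second is a bound showing that, under weak dependence, tables computed from one sample are nearly independent, however many there are (Result~\ref{res:tables}). With two tables this is the broken sample problem, for which exact second moments are known~\cite{BaiHsing2005,JiaoWuXu}; see~\cite{HanNilesWeed} for permutation mixtures and~\cite{Batched} for marginal tables in causal discovery. We need, and prove, a bound free of the number of tables. The third is a first stage modelled on the tribes function of Ben-Or and Linial~\cite{BenOrLinial1985}. All proofs are given in the Appendix.

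\section{The hybrid design and its risk}
\label{sec:setting}

Let $G=(G_1,\dots,G_L)$ be allele counts, $A$ a real-valued exposure and $Y$ a binary outcome, with dose-response $h(a)=\E\{Y(a)\}$. A \emph{first stage} $F$ is a joint law of $(G,A)$, with any finite $L$. We restrict only the law of $G$.

\begin{condition}[Independent variants]\label{cond:G}
The variants are mutually independent, and each genotype of each variant has probability at least $\pi$, where $0<\pi\le1/4$.
\end{condition}

\noindent Under Hardy--Weinberg equilibrium one may take $\pi$ to be the square of the smallest minor allele frequency. We call the variants \emph{common} when $\pi$ is held fixed.

Fix an integer $s\ge2$. Let $\mathcal H_s$ be the set of $s$ times continuously differentiable functions $h:\mathbb R\to[0,1]$ with $|h^{(s)}|\le1$.

\begin{condition}[Valid instruments, smooth curve]\label{cond:Y}
The curve $h$ belongs to $\mathcal H_s$, and $\E\{Y-h(A)\mid G\}$ is constant.
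\end{condition}

\noindent The moment restriction holds in both of the examples of no unmeasured common effect modifier given in~\cite{TT2026}, with $G$ as the instrument. Let $U$ be the confounder, independent of $G$, with $\E(Y\mid A,U,G)=h(A,U)$ and $h(a)=\E\{h(a,U)\}$. If $h(a,u)-h(a)$ depends on $u$ only, the restriction is immediate. If the density of $A$ given $(U,G)$ is a function of $(a,u)$ plus a function of $(a,g)$, the second function contributes nothing to $\E\{Y-h(A)\mid G\}$, because $h(a,U)-h(a)$ has mean zero.

When $h=\sum_kc_k\Phi_k$, Condition~\ref{cond:Y} gives the linear system proposed in~\cite{TT2026},
\begin{equation}\label{eq:system}
\cov(G_j,Y)=\sum_{k}c_k\cov\{G_j,\Phi_k(A)\},\qquad j=1,\dots,L .
\end{equation}

We give the analyst more than \eqref{eq:system} requires. The first stage is known exactly, as if the exposure sample were infinite. From $n\ge2$ independent draws of $(G,Y)$, the outcome study releases the full $3\times2$ table of $(G_j,Y)$ for every $j$. These tables determine all unadjusted single-variant analyses, whether linear or logistic and whatever the genotype coding, together with their standard errors. The target is the slope on a window of doses, scaled to be $[0,1]$, and the risk of the design is
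\begin{equation}\label{eq:risk}
\Rsum(F)=\inf_{\hat h'}\ \sup\ \E\int_0^1|\hat h'(a)-h'(a)|\dd a .
\end{equation}
The infimum is over estimators that use $F$ and the tables. The supremum is over curves $h$ and laws of $(G,A,Y)$ with first stage $F$ that satisfy Condition~\ref{cond:Y}. We write $\Rind(F)$ for the risk when the $n$ records of $(G,Y)$ are released instead. Two exponents recur:
\[
\rho=\frac{s-1}{2s+2},\qquad \rho_0=\frac{s-1}{2s+1}.
\]
The larger, $\rho_0$, is the exponent for a derivative in unconfounded nonparametric regression~\cite{Stone1982}. Positive constants $c_s$ and $C_s$ depend on $s$ alone and may change from line to line.

\section{What per-variant summary statistics contain}

\subsection{Instrument strength is shared between doses}

A change $\phi$ in the curve shifts the expected tables through the main effects of the variants on $\phi(A)$. Their total size is
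\[
V(\phi)=\sum_{j=1}^L\var\bigl[\E\{\phi(A)\mid G_j\}\bigr].
\]
Let $D(a)$ be the Kullback--Leibler divergence of the law of $G$ given $A=a$ from the law of $G$, so that $I=\E\{D(A)\}$ is the mutual information between genotype and exposure. Put
\begin{equation}\label{eq:lambda}
\lambda=\frac{(1-\pi)^2}{\pi\{\log(1/\pi)-1+\pi\}} .
\end{equation}
This constant is about $3.54$ at $\pi=1/4$ and increases as $\pi$ decreases, with $1/2\le\lambda\pi\log(1/\pi)\le4$. The following is the level-1 inequality in the form we need.

\begin{result}\label{res:budget}
Assume Condition~\ref{cond:G}.
\begin{enumerate}[label=(\roman*),nosep]
\item If $|\phi|\le1$ and $\phi$ vanishes outside a set $B$ with $w=\pr(A\in B)>0$, then
\[
V(\phi)\le\lambda w\min\bigl[\,w\log(2/w),\ \E\{D(A)\ind(A\in B)\}\bigr].
\]
\item If $\Phi_1(A),\dots,\Phi_K(A)$ are uncorrelated with unit variance, then $\sum_kV(\Phi_k)\le\lambda I$.
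\end{enumerate}
\end{result}

\noindent Consider a band of doses that holds a small share $w$ of the population. The whole genotype may explain all the variance of membership in the band, which is of order $w$. By (i), the main effects explain at most order $w^2\log(1/w)$, however many variants there are. The remainder lies in interactions.

Part (ii) limits how well the rank condition for \eqref{eq:system} can hold. With the variants and the basis standardized, the squared singular values of the coefficient matrix sum to at most $\lambda I$. The $K$th of them is thus at most $\lambda I/K$, for every basis.

\subsection{Tables from one sample behave like tables from separate samples}

Result~\ref{res:budget} is about expected tables, and that is not enough for a lower bound. All $L$ tables describe the same people, and their joint fluctuations depend on interactions. When $L$ is comparable with $n$ or larger, a normal approximation cannot be taken for granted either. The next result deals with both difficulties. Write $\chi(P\|Q)$ for the square root of the chi-squared divergence.

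\begin{result}\label{res:tables}
Let $P$ be a law on a product of $L$ finite sets, let $Q$ be the product of its marginals, and suppose $\chi=\chi(P\|Q)<1/e$. Let $P^{[n]}$ and $Q^{[n]}$ be the joint laws of the $L$ one-way frequency tables of $n$ independent draws from $P$ and from $Q$. Then, for all $n$ and $L$,
\[
\chi\bigl(P^{[n]}\,\big\|\,Q^{[n]}\bigr)\le\frac{\chi}{1-e\chi}.
\]
\end{result}

\noindent The law $Q^{[n]}$ is what would be obtained by computing each table from a fresh sample. At $n=1$ the left side equals $\chi$. To first order in $\chi$, therefore, the tables of an arbitrarily large study reveal no more about dependence between variants than one person's genotype does. We apply the result separately to cases and to controls.

\section{The best case for the hybrid design}
\label{sec:best}

\subsection{A lower bound for every first stage}

\begin{result}\label{res:lower}
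For every $n\ge2$ and every first stage $F$ satisfying Condition~\ref{cond:G}, with any number of variants,
\begin{equation}\label{eq:lower}
\Rsum(F)\ \ge\ c_s\max\Bigl[\bigl\{1+n\lambda\min(I,\log n)\bigr\}^{-\rho},\ n^{-\rho_0}\Bigr].
\end{equation}
The bound remains true if the supremum in \eqref{eq:risk} is restricted to unconfounded laws, $\pr(Y=1\mid A,G)=h(A)$.
\end{result}

\noindent Nothing is assumed about the law of $A$ given $G$. Variance loci, thresholds, gene--environment interaction, epistasis and crossing distribution functions are all covered. Since the hard laws are unconfounded, no further restriction on confounding can help. For common variants the bound is at least of order $(n\log n)^{-\rho}$. In the language of inverse problems, $\rho$ is the exponent of an operator whose $k$th singular value is $k^{-1/2}$, in agreement with Result~\ref{res:budget}(ii).

\paragraph{Two examples.} Suppose first that the exposure density is \emph{additive in the variants},
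\begin{equation}\label{eq:additive}
f(a\mid g)=f_0(a)+\sum_jf_j(a,g_j),
\end{equation}
as it is for the mutually exclusive routes in the illustration and in Appendix~D of~\cite{TT2026}. Then $I\le\log(1/\pi)$ for any $L$ (Appendix~\ref{app:lower}), and hence $\Rsum(F)\ge c_s(n/\pi)^{-\rho}$.

Suppose instead that $A$ is a function of $G$ plus \emph{independent normal noise}, and that the function explains a share $H^2$ of the variance. The normal law maximizes entropy at a given variance, so $I\le-\tfrac12\log(1-H^2)$. For small $H^2$ the sample size in the first term of \eqref{eq:lower} is therefore multiplied by at most about $\lambda H^2/2$.

\subsection{First stages that attain the bound}

Call a first stage \emph{proper} if it has three properties. Its variants are independent and in Hardy--Weinberg equilibrium. The density of $A$ is at most one everywhere and at least $1/4$ on $[0,1]$. And $A$ is a function of $G$ and independent noise that is nondecreasing in every allele count. The last property implies the non-crossing condition of~\cite{TT2026}, so every variant has a nonnegative weight.

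\begin{result}\label{res:upper}
For every $n\ge2$ the following proper first stages exist.
\begin{enumerate}[label=(\roman*),nosep]
\item For each $\iota\in(0,\infty]$, one with allele frequencies $1/2$, $I\le\iota$ and
\[
\Rsum(F)\le C_s\{1+n\min(\iota,\log n)\}^{-\rho}.
\]
\item For each $\pi\in(0,1/4]$, one that satisfies Condition~\ref{cond:G} and has
\[
\Rsum(F)\le C_s\max\{(n\lambda\log n)^{-\rho},\ n^{-\rho_0}\}.
\]
\item One of the additive form \eqref{eq:additive}, with allele frequencies $1/2$ and $\Rsum(F)\le C_sn^{-\rho}$.
\end{enumerate}
In (i) and (iii) the estimator is linear in the sample covariances between allele counts and outcome.
\end{result}

\noindent Thus \eqref{eq:lower} has the right order jointly in $n$ and $I$ when $\pi$ is fixed, and jointly in $n$ and $\pi$ when $I$ is unrestricted. For common variants, the left side of \eqref{eq:system} already suffices to reach the best order.

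\paragraph{The construction.} Cut the dose window into $K$ bands and give each band a route to exposure, controlled by its own group of $m$ variants. A route can become active only in people who are homozygous for the effect allele at all $m$ variants, and it is active in a share $1/K$ of the population. A person with exactly one active route has an exposure in that route's band. Exposure is below the window if no route is active and above it if several are.

Each variant's covariance with the outcome then measures the mean of $h$ on one band, up to an offset shared by all bands, with a signal of order $1/K$. Averaging over a group divides the variance by $m$. With common variants $m$ can be as large as a multiple of $\log K$, and this is where the logarithm comes from. Appendix~\ref{app:upper} gives the details, including a weakened version for small $\iota$.

\paragraph{Rare variants.} By Results~\ref{res:lower} and~\ref{res:upper}(ii), the order $n^{-\rho_0}$ is attainable from tables under Condition~\ref{cond:G} if and only if $\pi=O(n^{-1/(2s+1)})$. At that frequency a single genotype can mark out a band by itself.

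\section{What richer outcome data would add}
\label{sec:richer}

The gap between $\rho$ and $\rho_0$ is due to summarizing variant by variant. It disappears when the outcome sample is individual-level, even though confounding is allowed and exposure and outcome are never measured together.

\begin{proposition}\label{prop:ind}
Every first stage has $\Rind(F)\ge c_sn^{-\rho_0}$. For every $n\ge2$ there is a proper first stage with allele frequencies $1/2$ and $\Rind(F)\le C_sn^{-\rho_0}$. For this first stage,
\[
\Rsum(F)/\Rind(F)\ge c_s\,n^{\rho_0-\rho}(\log n)^{-\rho}.
\]
\end{proposition}

Since the missing signal lies in interactions, one might ask the outcome study to publish an interaction scan. We analyse this in a normal model like those customary for summary data~\cite{Zhao2020}, and make no claim about exact higher-order tables. For each variant take an orthonormal basis of functions of its genotype that includes the constant. Let $e_\alpha(G)$ be the products of these functions over variants, and let $|\alpha|$ be the number of nonconstant factors. A \emph{scan of order $d$} reports independent variables
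\begin{equation}\label{eq:normal}
Z_\alpha\sim N\bigl(\E\{e_\alpha(G)h(A)\},\,1/n\bigr),\qquad 1\le|\alpha|\le d .
\end{equation}
Under Condition~\ref{cond:Y} the means equal $\cov\{e_\alpha(G),Y\}$. The case $d=1$ includes the usual approximation for a standardized quantitative outcome. Let $R_n^{(d)}(F)$ be the minimax risk over $\mathcal H_s$ in this model, with the loss in \eqref{eq:risk}.

\begin{proposition}\label{prop:scan}
Under Condition~\ref{cond:G}, the bound \eqref{eq:lower} holds for $R^{(1)}_n(F)$. For fixed $s$, $d$ and $\pi$, the infimum of $R^{(d)}_n(F)$ over first stages satisfying Condition~\ref{cond:G} is of exact order $\{n(\log n)^d\}^{-\rho}$.
\end{proposition}

\noindent Table~\ref{tab:rates} collects the results.

\begin{table}[!htbp]\centering\footnotesize
\caption{Smallest minimax error for the slope over each class of first stages with independent variants. Every entry is both a lower and an upper bound, up to constants. Here $\rho=(s-1)/(2s+2)$, $\rho_0=(s-1)/(2s+1)$, and $\lambda$ is as in \eqref{eq:lambda}.}
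\label{tab:rates}
\begin{tabular}{lll}
\toprule
Outcome data & First stages & Order of the error\\
\midrule
Per-variant tables & Common variants, additive density \eqref{eq:additive} & $n^{-\rho}$\\
Per-variant tables & Common variants, $I\le\iota$, where $1/n\le\iota\le\log n$ & $(n\iota)^{-\rho}$\\
Per-variant tables & Common variants & $(n\log n)^{-\rho}$\\
Per-variant tables & Genotype frequencies at least $\pi$ & $\max\{(n\lambda\log n)^{-\rho},\,n^{-\rho_0}\}$\\
Scan of order $d$, model \eqref{eq:normal} & Common variants & $\{n(\log n)^d\}^{-\rho}$\\
Individual records & Common variants & $n^{-\rho_0}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Implication for practice.} The estimator in Proposition~\ref{prop:ind} uses only about $n^{1/(2s+1)}$ numbers from the outcome sample. They are the covariances of the outcome with indicators of multi-variant genotypes, one for each band of doses, chosen from the first stage. In that example a short list of such statistics is more informative, for large $n$, than all the per-variant tables together. An outcome consortium that cannot share records might still be able to compute such a list on request.

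\section{Discussion}

Individual-level exposure data tell the analyst what each variant estimates, and under the rank condition of~\cite{TT2026} they identify the slope within a finite basis. Our results show where the benefit ends. With independent common variants, Result~\ref{res:lower} holds when the first stage is known perfectly, so it cannot be overcome by a larger exposure sample, by reporting more transforms of the exposure or by a better estimator. Differences between the variants' weights make identification possible, but independence limits how strongly the variants can single out many different doses.

The first stages in Result~\ref{res:upper} depend on $n$ and are built to be favourable. They show that the lower bound cannot be raised without further assumptions, and are not meant as models of real traits. A given first stage can be far worse, and estimating it adds error. The rates are worst-case statements over a smoothness class; they do not prevent root-$n$ estimation of a correctly specified low-dimensional curve.

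Three questions remain open. We have not treated linkage disequilibrium. Covariate-adjusted and mixed-model association statistics are generally not functions of the tables, so they fall outside the exact bound. And we have not determined the best order when the mutual information is constrained and the genotypes become rare at the same time.

\appendix
\section*{Appendix}
\numberwithin{equation}{section}

\noindent Write $\mu=\prod_j\mu_j$ for the law of $G$, $\KL$ for Kullback--Leibler divergence and $\TV$ for total variation distance. We use the standard inequalities $\KL\le\chi^2$, $\TV\le\chi/2$ and $\TV\le(\KL/2)^{1/2}$; see~\cite{Tsybakov2009}. For a positive integer $K$, the bands are $B_k=((k-1)/K,k/K]$, $k=1,\dots,K$.

\section{Instrument strength: proof of Result~\ref{res:budget}}
\label{app:budget}

\paragraph{The entropy inequality.} For any law $\nu$ of the genotypes, with marginals $\nu_j$,
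\begin{equation}\label{eq:entropy}
\sum_j\chi^2(\nu_j\|\mu_j)\le\lambda\,\KL(\nu\|\mu).
\end{equation}
Indeed, Taylor's formula gives
\[
x\log x-x+1=(x-1)^2\int_0^1\frac{1-t}{1+t(x-1)}\dd t .
\]
The integral decreases in $x$ and equals $1/\lambda$ at $x=1/\pi$. The density of $\nu_j$ with respect to $\mu_j$ is at most $1/\pi$. Substituting it for $x$ and integrating gives $\chi^2(\nu_j\|\mu_j)\le\lambda\KL(\nu_j\|\mu_j)$. Finally, $\KL(\nu\|\mu)=\KL(\nu\|\prod_j\nu_j)+\sum_j\KL(\nu_j\|\mu_j)$, and the first term is nonnegative.

\paragraph{Part (i).} Let $\phi_\pm$ be the positive and negative parts of $\phi$. Put $v_\pm=\E\{\phi_\pm(A)\}$ and $v=v_++v_-\le w$, and omit any part with $v_\pm=0$. Let $\nu^\pm$ have density $\E\{\phi_\pm(A)\mid G\}/v_\pm$ with respect to $\mu$. Then $V(\phi_\pm)=v_\pm^2\sum_j\chi^2(\nu^\pm_j\|\mu_j)$. Since $V^{1/2}$ is a seminorm, \eqref{eq:entropy} and the Cauchy--Schwarz inequality give
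\[
V(\phi)\le\lambda\Bigl\{\sum_\pm v_\pm\KL(\nu^\pm\|\mu)^{1/2}\Bigr\}^2\le\lambda v\sum_\pm v_\pm\KL(\nu^\pm\|\mu).
\]
The density of $\nu^\pm$ is at most $1/v_\pm$, so the last sum is at most $\sum_\pm v_\pm\log(1/v_\pm)\le v\log(2/v)$. The function $v^2\log(2/v)$ increases on $(0,1]$, which proves the first bound. Also, $\nu^\pm$ is a mixture of the laws of $G$ given $A=a$, with mixing density $\phi_\pm(a)/v_\pm$ relative to the law of $A$. By convexity the same sum is at most $\E\{|\phi(A)|D(A)\}$, which proves the second bound.

\paragraph{Part (ii).} Centre the $\Phi_k(A)$, which leaves $V$ unchanged. Let $1,e_{j1},e_{j2}$ be an orthonormal basis of $L^2(\mu_j)$. By Bessel's inequality for functions of $A$,
\[
\sum_kV(\Phi_k)=\sum_{j,l}\sum_k\bigl[\E\{e_{jl}(G_j)\Phi_k(A)\}\bigr]^2\le\E\sum_{j,l}\bigl[\E\{e_{jl}(G_j)\mid A\}\bigr]^2 .
\]
The sum inside the last expectation is the left side of \eqref{eq:entropy} when $\nu$ is the law of $G$ given $A$. It is therefore at most $\lambda D(A)$. \qed

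\section{Near independence of the tables: proof of Result~\ref{res:tables}}
\label{app:tables}

Discard values of marginal probability zero. Arrange the sample as an $n\times L$ array $(X_{ij})$ with rows $X_i$. Norms and expectations are taken under $Q^{\otimes n}$, for which all entries are independent. Two arrays have the same tables exactly when they differ by permutations within columns, and these permutations preserve $Q^{\otimes n}$. Conditional expectation given the tables is therefore the operator $\Pi$ that averages over independent uniform permutations of the columns' entries.

\paragraph{Averaging contracts functions of few rows.} This step is a many-column version of a familiar contraction for symmetric statistics; compare~\cite{DKS2001}. For each $j$ take an orthonormal basis of $L^2(Q_j)$ containing the constant. Choosing one basis function for each entry of the array and multiplying gives an orthonormal basis $\{b_\alpha\}$. The \emph{degree} of $b_\alpha$ is its number of nonconstant factors. Suppose $u=\sum_\alpha u_\alpha b_\alpha$ depends only on the first $r$ rows and has no terms of degree below $d$. We claim that
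\begin{equation}\label{eq:contract}
\|\Pi u\|^2\le(r/n)^d\,\|u\|^2 .
\end{equation}

The permutations within columns permute the basis, and $\Pi$ replaces each coefficient by the average over its orbit $O$. Let $O_r$ be the members of $O$ whose nonconstant factors all lie in the first $r$ rows. By the Cauchy--Schwarz inequality,
\[
\|\Pi u\|^2=\sum_O\frac1{|O|}\Bigl(\sum_{\alpha\in O_r}u_\alpha\Bigr)^2\le\sum_O\frac{|O_r|}{|O|}\sum_{\alpha\in O_r}u_\alpha^2 .
\]
Suppose the members of $O$ have $d_j$ nonconstant factors in column $j$. In a uniformly chosen member, their positions are independent uniform subsets of sizes $d_j$. Hence
\[
\frac{|O_r|}{|O|}=\prod_j\binom r{d_j}\Big/\binom n{d_j}\le(r/n)^{\sum_jd_j},
\]
which proves \eqref{eq:contract}.

\paragraph{The likelihood ratio.} Write $\dd P/\dd Q=1+\zeta$, so that $\|\zeta\|=\chi$. Because $P$ and $Q$ have the same marginals, $\zeta$ has no terms of degree zero or one. By symmetry of the rows, the likelihood ratio of the tables is
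\[
\Pi\prod_{i=1}^n\{1+\zeta(X_i)\}=1+\sum_{r=1}^n\binom nr\,\Pi\{\zeta(X_1)\cdots\zeta(X_r)\}.
\]
The $r$-fold product has norm $\chi^r$ and no terms of degree below $2r$. By \eqref{eq:contract}, the triangle inequality and $r^r/r!\le e^{r-1}$,
\[
\chi(P^{[n]}\|Q^{[n]})\le\sum_{r=1}^n\binom nr\Bigl(\frac rn\Bigr)^r\chi^r\le\sum_{r\ge1}\frac{r^r}{r!}\chi^r\le\frac{\chi}{1-e\chi}. \tag*{\qed}
\]

\paragraph{Small perturbations of a product law.} We shall use the following consequence. If $P$ has density $1+\psi$ with respect to $\mu$ and $|\psi|\le\epsilon\le1/50$, then
\begin{equation}\label{eq:small}
\TV(P^{[n]},Q^{[n]})\le2\epsilon\qquad\text{for all $n$ and $L$.}
\end{equation}
To prove it, take expectations and norms under $\mu$ and let $\psi_j=\E(\psi\mid G_j)$. The $\psi_j$ have mean zero and are projections of $\psi$ on mutually orthogonal subspaces, so $\sum_j\E\psi_j^2\le\epsilon^2$. The density of $Q$ is $z=\prod_j(1+\psi_j)$. Using $1/(1+x)=1-x+x^2/(1+x)$,
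\[
M:=\E(1/z)=\prod_j\Bigl(1+\E\frac{\psi_j^2}{1+\psi_j}\Bigr)\le\exp\Bigl(\frac{\epsilon^2}{1-\epsilon}\Bigr)\le1+2\epsilon^2 .
\]
Since $\E\{(1-z)^2/z\}=M-1$,
\[
\chi(P\|Q)=\bigl\|(\psi+1-z)z^{-1/2}\bigr\|\le\epsilon M^{1/2}+(M-1)^{1/2}\le3\epsilon .
\]
Result~\ref{res:tables} gives $\chi(P^{[n]}\|Q^{[n]})\le3\epsilon/(1-3e/50)\le4\epsilon$, and \eqref{eq:small} follows.

\section{The lower bound: proof of Result~\ref{res:lower}}
\label{app:lower}

We use Assouad's method~\cite{Tsybakov2009}, with a family of curves adapted to the given first stage.

\paragraph{The curves.} Fix $K\ge1$. Let $w_k=\pr(A\in B_k)$ and $I_k=\E\{D(A)\ind(A\in B_k)\}$. These are nonnegative and sum to at most $1$ and $I$ respectively. The set
\[
\mathcal K=\{k:\ w_k\le4/K,\ I_k\le4I/K\}
\]
therefore has at least $K/2$ elements. Fix a nonzero smooth function $\varphi$, depending only on $s$, supported in $(0,1/2)$, with $|\varphi|\le1/100$ and $|\varphi^{(s)}|\le1$. For $k\in\mathcal K$ put
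\[
\delta_k(a)=K^{-s}\bigl\{\beta_{k1}\,\varphi(Ka-k+1)+\beta_{k2}\,\varphi(Ka-k+\tfrac12)\bigr\},
\]
where $\max(|\beta_{k1}|,|\beta_{k2}|)=1$ and $\E\{\delta_k(A)\}=0$. Such coefficients exist because the last requirement is one homogeneous linear equation in two unknowns. The two bumps occupy different halves of $B_k$. For $\sigma\in\{-1,1\}^{\mathcal K}$ define
\[
h_\sigma=\tfrac12+\sum_{k\in\mathcal K}\sigma_k\delta_k,\qquad \pr_\sigma(Y=1\mid A,G)=h_\sigma(A).
\]
Then $h_\sigma\in\mathcal H_s$, its values lie in $[0.49,0.51]$, and Condition~\ref{cond:Y} holds. For $k\in\mathcal K$, Result~\ref{res:budget}(i) gives the first of the bounds
\begin{equation}\label{eq:Vdelta}
V(\delta_k)\le\frac{16\lambda\min\{I,\log(eK)\}}{10^4K^{2s+2}},\qquad \E\{\delta_k(A)^2\}\le\frac{4}{10^4K^{2s+1}} ;
\end{equation}
the second is immediate.

\paragraph{Reduction to neighbouring curves.} Call $\sigma$ and $\sigma'$ neighbours at $k$ if they differ in coordinate $k$ only. Suppose that the laws of the data under any two neighbours are within total variation $1/2$. For neighbours at $k$ and any function $\hat h'$,
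\[
\int_{B_k}|\hat h'-h_\sigma'|+\int_{B_k}|\hat h'-h_{\sigma'}'|\ \ge\ 2\int|\delta_k'|\ \ge\ 2K^{-s}\int|\varphi'| .
\]
The two laws overlap in mass at least $1/2$. The average of the two expected losses on $B_k$ is thus at least $K^{-s}\int|\varphi'|/2$. Averaging over $\sigma$ and summing over $k\in\mathcal K$,
\begin{equation}\label{eq:assouad}
\max_\sigma\E_\sigma\int_0^1|\hat h'-h'_\sigma|\ \ge\ \tfrac14K^{1-s}\int|\varphi'| .
\end{equation}
It remains to find values of $K$ for which the supposition holds.

\paragraph{Complete data.} For neighbours at $k$, the Kullback--Leibler divergence between the laws of one record $(G,A,Y)$ is at most $\E\{4\delta_k(A)^2\}/(0.49\times0.51)\le17\,\E\{\delta_k(A)^2\}$. If $K^{2s+1}\ge n$, then by \eqref{eq:Vdelta} the divergence for $n$ records is below $1/8$, so the total variation is below $1/4$. Hence \eqref{eq:assouad} holds with $K=K_0=\lceil n^{1/(2s+1)}\rceil$ for any data computed from the complete records. This gives the term $n^{-\rho_0}$ in \eqref{eq:lower}. It did not use Condition~\ref{cond:G}, so it also proves the first statement of Proposition~\ref{prop:ind}.

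\paragraph{Tables.} Under every $\sigma$ we have $\pr_\sigma(Y=1)=1/2$. The law of $G$ has density $1+\psi_\sigma$ among cases and $1-\psi_\sigma$ among controls, with respect to $\mu$, where
\[
\psi_\sigma=\E\{2h_\sigma(A)-1\mid G\},\qquad|\psi_\sigma|\le1/50 .
\]
Let $Q_\sigma$ be the law of $(G,Y)$ that has the same $(G_j,Y)$ marginals but makes the variants independent given $Y$. The number of cases has the same distribution under the true law and under $Q_\sigma$. Given that number, the cases and controls are two independent random samples. Applying \eqref{eq:small} to each shows that the two laws of the released tables are within total variation $4/50$.

For neighbours at $k$, the conditional densities of $G_j$ given $Y$ differ by $\pm4\E\{\delta_k(A)\mid G_j\}$, which has mean zero, and both densities are at least $49/50$. Kullback--Leibler divergence adds over independent coordinates and is bounded by $\chi^2$, so
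\[
\KL\bigl(Q_\sigma^{\otimes n}\,\big\|\,Q_{\sigma'}^{\otimes n}\bigr)\le\tfrac{50}{49}\,16\,nV(\delta_k)\le17\,nV(\delta_k).
\]
By \eqref{eq:Vdelta} this is below $1/8$ whenever
\begin{equation}\label{eq:Kcond}
K^{2s+2}\ge n\lambda\min\{I,\log(eK)\}.
\end{equation}
The true laws of the tables under $\sigma$ and $\sigma'$ are then within total variation $4/50+1/4+4/50<1/2$, and \eqref{eq:assouad} holds.

Let $K_1=\lceil\{1+3n\lambda\min(I,\log n)\}^{1/(2s+2)}\rceil$. If $K_1\ge K_0$, the bound already proved with $K_0$ gives $\Rsum(F)\ge c_sK_1^{1-s}$. Otherwise $K_1\le n$, so $\log(eK_1)\le3\log n$ and $K_1$ satisfies \eqref{eq:Kcond}. Again $\Rsum(F)\ge c_sK_1^{1-s}$. This is the first term of \eqref{eq:lower}. \qed

\paragraph{The additive example.} Under \eqref{eq:additive}, for any measurable set $B$ we can write $\pr(A\in B\mid G=g)=\pr(A\in B)+\sum_ju_j(g_j)$ with $\E\{u_j(G_j)\}=0$. Let $t_j=-\min u_j\ge0$. Every genotype vector has positive probability, so evaluating at the one that minimizes each $u_j$ gives $\sum_jt_j\le\pr(A\in B)$. The function $u_j+t_j$ is nonnegative with mean $t_j$, and hence is at most $t_j/\pi$. It follows that $\pr(A\in B\mid G=g)\le\pr(A\in B)/\pi$ for all $B$ and $g$. Thus $I\le\log(1/\pi)$ and $\lambda I\le4/\pi$.

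\section{The constructions: proofs of Result~\ref{res:upper} and Proposition~\ref{prop:ind}}
\label{app:upper}

\paragraph{From band means to slopes.} Let $K\ge s$ and let $\bar h_k$ be the mean of $h$ over $B_k$. Suppose that estimators $\hat b_1,\dots,\hat b_K$ have variances at most $v$, and that $\E(\hat b_k)-\bar h_k$ does not depend on $k$. Then there is an estimator, linear in the $\hat b_k$, with
\begin{equation}\label{eq:interp}
\sup_{0\le a\le1}\E|\hat h'(a)-h'(a)|\le C_s\bigl(K^{1-s}+Kv^{1/2}\bigr).
\end{equation}
To construct it, choose $s$ consecutive bands whose closure contains $a$. Fit the polynomial of degree below $s$ whose means on those bands are the $\hat b_k$, and report its derivative at $a$. The fit exists and is unique, because a polynomial with mean zero on $s$ disjoint intervals has $s$ roots. Rescaling the bands to unit length shows that the reported value is a combination of $s$ of the $\hat b_k$ with coefficients at most $C_sK$ in absolute value. Its standard deviation is therefore at most $C_sKv^{1/2}$.

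The rule is exact for polynomials of degree below $s$, so a common offset in the $\hat b_k$ has no effect. On the chosen bands, $h$ is within $(s/K)^s$ of its Taylor polynomial of degree $s-1$ at $a$. The bias is thus at most $C_sK^{1-s}$, proving \eqref{eq:interp}.

Applying the rule with $K=s$ to the exact means shows that $|h'|\le C_s$ on $[0,1]$. The zero estimator therefore has risk at most $C_s$ for every first stage.

\paragraph{A family of first stages.} Choose integers $K\ge\max(s,4)$ and $m\ge1$, and numbers $q\in(0,1/4]$ and $\eta\in(0,1]$, such that $\tau:=q^m\ge1/K$. Take $Km$ independent variants in Hardy--Weinberg equilibrium with allele frequency $q^{1/2}$. The least probable genotype, $G_j=2$, has probability $q$. Split the variants into $K$ groups of $m$, and let $T_k$ indicate that every variant in group $k$ has genotype $2$. Thus $\E(T_k)=\tau$.

Given $G$, let the route indicators $W_1,\dots,W_K$ be independent, with
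\begin{equation}\label{eq:route}
\pr(W_k=1\mid G)=\frac1K\Bigl(1-\eta+\frac{\eta T_k}{\tau}\Bigr)\le\frac1{K\tau}\le1 .
\end{equation}
Draw $A$ uniformly from $(-1,0)$ if no route is active, from $B_k$ if only route $k$ is active, and from $(1,2)$ if at least two are active.

The pairs consisting of group $k$ and $W_k$ are independent over $k$, and $\E(W_k)=1/K$. So the density of $A$ is at most one, and on $[0,1]$ it equals $(1-1/K)^{K-1}\ge1/e$. Generate each $W_k$ by comparing a uniform variable with \eqref{eq:route}, and use one more uniform variable for the position of $A$ in its interval. Raising an allele count can then only activate routes, which cannot lower $A$. The first stage is therefore proper.

\paragraph{Its mutual information.} By data processing and independence over groups, $I$ is at most $K$ times the mutual information of $T_1$ and $W_1$. Bounding Kullback--Leibler divergence by $\chi^2$ gives
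\[
I\le\eta^2(1/\tau-1)/(1-1/K).
\]
Alternatively, the density of $T_1$ given $W_1$, relative to its marginal law, is at most $1/\tau$ when $W_1=1$ and at most $K/(K-1)$ when $W_1=0$. This gives
\[
I\le\log(1/\tau)+(K-1)\log\{K/(K-1)\}\le\log(1/\tau)+1 .
\]
Using the first bound when $m=1$ and the second when $\eta=1$,
\begin{equation}\label{eq:MI}
I\le4\eta^2m\qquad\text{if $q=1/4$ and either $m=1$ or $\eta=1$.}
\end{equation}

\paragraph{The estimator.} Let $\Delta_k=\E\{h(A)\mid W_k=1\}-\E\{h(A)\mid W_k=0\}$. Put $p_0=(1-1/K)^{K-1}$ and $p_1=K^{-1}(1-1/K)^{K-2}$, and let $h_-$ and $h_+$ be the means of $h$ on $(-1,0)$ and $(1,2)$. Then
\begin{align*}
\E\{h(A)\mid W_k=1\}&=p_0\bar h_k+(1-p_0)h_+,\\
\E\{h(A)\mid W_k=0\}&=p_0h_-+p_1\Bigl(\sum_{l=1}^K\bar h_l-\bar h_k\Bigr)+\{1-p_0-(K-1)p_1\}h_+ .
\end{align*}
Hence $\Delta_k=\kappa\bar h_k$ plus a term free of $k$, where $\kappa=p_0+p_1\ge1/e$.

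Let $x_k$ be a mean-zero function of the genotypes in group $k$, the same function for every group, with value $x^*\ne0$ when $T_k=1$. Given $W_k$, the exposure is independent of group $k$. By Condition~\ref{cond:Y} and \eqref{eq:route},
\begin{equation}\label{eq:cov}
\cov(x_k,Y)=\cov\{x_k,h(A)\}=\cov(x_k,W_k)\,\Delta_k=\frac{\eta x^*}{K}\,\Delta_k .
\end{equation}
The unbiased sample covariance of $x_k$ and $Y$ is a U-statistic of order two. Its kernel, $(x_k-x_k')(Y-Y')/2$ for two independent records, has second moment at most $\var(x_k)/2$. The variance of such a U-statistic is at most $2/n$ times that of its kernel~\cite{Hoeffding1948}, so here it is at most $\var(x_k)/n$.

Let $\hat b_k$ be the sample covariance multiplied by $K/(\eta\kappa x^*)$. Then \eqref{eq:interp} applies with $v=e^2K^2/(nS)$, where $S=(\eta x^*)^2/\var(x_k)$. The risk is at most
\begin{equation}\label{eq:master}
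C_sK^{1-s}\Bigl\{1+\Bigl(\frac{K^{2s+2}}{nS}\Bigr)^{1/2}\Bigr\}.
\end{equation}
We use three choices of $x_k$, with sums running over group $k$:
\begin{center}
\begin{tabular}{lll}
(a) & $x_k=\sum_j(G_j-1)$, when $q=1/4$, & $S=2\eta^2m$;\\
(b) & $x_k=\sum_j\{\ind(G_j=2)-q\}$, & $S=\eta^2m(1-q)/q$;\\
(c) & $x_k=T_k-\tau$, & $S=\eta^2(1-\tau)/\tau$.
\end{tabular}
\end{center}
For (a) and (b) the sample covariance is a sum of single-variant sample covariances, so it is a function of the tables.

Two remarks apply to all the cases below. If the prescribed $K$ is less than $\max(s,4)$, the claimed order of risk is bounded below by a positive constant depending on $s$. The zero estimator then suffices, with any first stage of the required type. And if $K\ge4$ and $K\ge\lfloor n^{1/(2s+2)}\rfloor$, then $K^2\ge n^{1/(2s+2)}$, so
\begin{equation}\label{eq:logK}
\log K\ge(\log n)/(4s+4).
\end{equation}

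\paragraph{Result~\ref{res:upper}(i).} Put $u=\min(\iota,\log n)$, $K=\lfloor(nu)^{1/(2s+2)}\rfloor$ and $q=1/4$, and use (a). If $u<4$, take $m=1$ and $\eta^2=u/4$, so that $S=u/2$. If $u\ge4$, take $\eta=1$ and $m=\min(\lfloor u/4\rfloor,\lfloor\log_4K\rfloor)$, so that $S=2m\ge c_su$ by \eqref{eq:logK}. In both cases $\tau\ge1/K$, and $I\le u\le\iota$ by \eqref{eq:MI}. Since $K^{2s+2}\le nu\le C_snS$, the claim follows from \eqref{eq:master}.

\paragraph{Result~\ref{res:upper}(ii).} Put $\eta=1$ and
\[
K=\bigl\lfloor\min\{(n\lambda\log n)^{1/(2s+2)},\ n^{1/(2s+1)}\}\bigr\rfloor,
\]
and use (b). If $K\le1/\pi$, take $m=1$ and $q=1/K\ge\pi$. Then $S=K-1$ and $K^{2s+2}\le nK\le2nS$. If $K>1/\pi$, take $q=\pi$ and $m=\lfloor\log K/\log(1/\pi)\rfloor\ge1$. Then $\tau\ge1/K$. Because $\lambda\log n\ge1$, \eqref{eq:logK} applies, and
\[
S\ge\frac{3\log K}{8\pi\log(1/\pi)}\ge c_s\lambda\log n .
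\]
Again $K^{2s+2}\le C_snS$, and \eqref{eq:master} gives the claim.

\paragraph{Result~\ref{res:upper}(iii).} Take $K=\lfloor n^{1/(2s+2)}\rfloor$ independent variants in Hardy--Weinberg equilibrium with allele frequency $1/2$. Let $J$ be uniform on $\{1,\dots,K\}$ and independent of $G$. Draw $A$ uniformly from $B_J$ if $G_J=2$ and from $(-1,0)$ otherwise. This first stage is proper and has the form \eqref{eq:additive}. Here $\cov(G_k,Y)=(\bar h_k-h_-)/(4K)$. Let $\hat b_k$ be $4K$ times the sample covariance of $G_k$ and $Y$, and apply \eqref{eq:interp} with $v=8K^2/n$. \qed

\paragraph{Proposition~\ref{prop:ind}.} The lower bound was proved in Appendix~\ref{app:lower}. For the upper bound take $K=\lfloor n^{1/(2s+1)}\rfloor$, $q=1/4$, $\eta=1$ and $m=\lfloor\log_4K\rfloor$, and use (c). Then $S=4^m-1\ge3K/16$, so $K^{2s+2}\le6nS$ and \eqref{eq:master} is at most $C_sn^{-\rho_0}$. The bound on the ratio follows from Result~\ref{res:lower} with $\pi=1/4$. \qed

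\section{Interaction scans: proof of Proposition~\ref{prop:scan}}
\label{app:scan}

\paragraph{Lower bounds.} Let $V_d(\phi)=\sum_{1\le|\alpha|\le d}[\E\{e_\alpha(G)\phi(A)\}]^2$, and use the curves of Appendix~\ref{app:lower}. In model \eqref{eq:normal}, the Kullback--Leibler divergence between neighbours at $k$ is exactly $2nV_d(\delta_k)$. Hence \eqref{eq:assouad} holds whenever this is at most $1/8$ for all $k\in\mathcal K$. For $d=1$ we have $V_1(\delta_k)=V(\delta_k)\le\E\{\delta_k(A)^2\}$. By \eqref{eq:Vdelta}, the choices $K_0$ and $K_1$ work as before, and \eqref{eq:lower} follows.

For general $d$ we use hypercontractivity for product spaces~\cite[Chapter~10]{ODonnell2014}. If the coordinates are independent with all point probabilities at least $\pi$, and $u$ is a linear combination of the $e_\alpha$ with $|\alpha|\le d$, then
\[
\|u\|_r\le\{(r-1)/\pi\}^{d/2}\|u\|_2\qquad\text{for every } r\ge2 .
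\]
Let $u$ be the projection of $\delta_k(A)$ on the $e_\alpha(G)$ with $1\le|\alpha|\le d$. By H\"older's inequality,
\[
V_d(\delta_k)=\|u\|_2^2=\E\{u(G)\delta_k(A)\}\le\|u\|_r\,K^{-s}(4/K)^{1-1/r}.
\]
Taking $r=2\log(eK)$ gives
\[
V_d(\delta_k)\le16e\,K^{-2s-2}\{2\log(eK)/\pi\}^d .
\]
Now let $K=\lceil t\{n(\log n)^d\}^{1/(2s+2)}\rceil$ with $t\ge e$, and let $C$ denote constants depending only on $s$, $d$ and $\pi$. Then $\log(eK)\le C\log t\log n$, so $2nV_d(\delta_k)\le C(\log t)^dt^{-2s-2}$. This is below $1/8$ for a large enough constant $t$, and \eqref{eq:assouad} gives the lower bound.

\paragraph{Upper bound.} Use the family of first stages in Appendix~\ref{app:upper} with $q=1/4$, $\eta=1$, $K=\lfloor\{n(\log n)^d\}^{1/(2s+2)}\rfloor$ and $m=\lfloor\log_4K\rfloor$. We may assume $n$ large enough that $K\ge\max(s,4)$ and $m\ge d$, since the zero estimator covers bounded $n$. Let $x_k$ be the sum of $\prod_{j\in\mathcal J}(G_j-1)$ over all subsets $\mathcal J$ of group $k$ of size $d$. Then $x^*=\binom md$ and $\var(x_k)=2^{-d}\binom md$, so $S=2^d\binom md\ge(2m/d)^d$. This is at least a constant multiple of $(\log n)^d$.

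The function $x_k$ is a linear combination of the $e_\alpha$ with $|\alpha|=d$. The same combination of the $Z_\alpha$ is unbiased for $\cov\{x_k,h(A)\}$ and has variance $\var(x_k)/n$. Using it in place of the sample covariance, \eqref{eq:cov} and \eqref{eq:master} give risk at most $C\{n(\log n)^d\}^{-\rho}$. \qed

\begin{thebibliography}{99}\small

\bibitem{DaveySmith2003} Davey Smith G, Ebrahim S. `Mendelian randomization': can genetic epidemiology contribute to understanding environmental determinants of disease? \emph{Int J Epidemiol} 2003;32:1--22.

\bibitem{Pierce2013} Pierce BL, Burgess S. Efficient design for Mendelian randomization studies: subsample and 2-sample instrumental variable estimators. \emph{Am J Epidemiol} 2013;178:1177--1184.

\bibitem{TT2026} Tchetgen Tchetgen EJ. What does two-sample Mendelian randomization estimate when the exposure--outcome relationship is nonlinear? arXiv:2610.05134, 2026.

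\bibitem{Sulc2022} Sulc J, Sjaarda J, Kutalik Z. Polynomial Mendelian randomization reveals non-linear causal effects for obesity-related traits. \emph{HGG Adv} 2022;3:100124.

\bibitem{ChenZhangCui2026} Chen S, Zhang P, Cui Y. Double machine learning of continuous treatment effects with additive instrumental variables. arXiv:2601.01471, 2026.

\bibitem{Dai2022} Dai B, Li C, Xue H, Pan W, Shen X. Inference of nonlinear causal effects with GWAS summary data. arXiv:2209.08889, 2022.

\bibitem{HallHorowitz2005} Hall P, Horowitz JL. Nonparametric methods for inference in the presence of instrumental variables. \emph{Ann Statist} 2005;33:2904--2929.

\bibitem{ChenReiss2011} Chen X, Reiss M. On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory} 2011;27:497--521.

\bibitem{ChenChristensen2018} Chen X, Christensen TM. Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. \emph{Quant Econ} 2018;9:39--84.

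\bibitem{Talagrand1996} Talagrand M. How much are increasing sets positively correlated? \emph{Combinatorica} 1996;16:243--258.

\bibitem{Chang2002} Chang M-C. A polynomial bound in Freiman's theorem. \emph{Duke Math J} 2002;113:399--419.

\bibitem{IMR2014} Impagliazzo R, Moore C, Russell A. An entropic proof of Chang's inequality. \emph{SIAM J Discrete Math} 2014;28:173--176.

\bibitem{HuangTianLin} Huang D, Tian S, Lin Q. Sliced inverse regression with large structural dimensions. arXiv:2305.04340.

\bibitem{BaiHsing2005} Bai Z, Hsing T. The broken sample problem. \emph{Probab Theory Related Fields} 2005;131:528--552.

\bibitem{JiaoWuXu} Jiao S, Wu Y, Xu J. The broken sample problem revisited: proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

\bibitem{HanNilesWeed} Han Y, Niles-Weed J. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

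\bibitem{Batched} Causal discovery from batched marginal tables: information loss, sharp thresholds and finite-sample recovery. Preprint, arXiv:2612.47709.

\bibitem{BenOrLinial1985} Ben-Or M, Linial N. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In: \emph{Proc 26th IEEE Symposium on Foundations of Computer Science}, 1985:408--416.

\bibitem{Stone1982} Stone CJ. Optimal global rates of convergence for nonparametric regression. \emph{Ann Statist} 1982;10:1040--1053.

\bibitem{Zhao2020} Zhao Q, Wang J, Hemani G, Bowden J, Small DS. Statistical inference in two-sample summary-data Mendelian randomization using robust adjusted profile score. \emph{Ann Statist} 2020;48:1742--1769.

\bibitem{Tsybakov2009} Tsybakov AB. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{DKS2001} Dembo A, Kagan A, Shepp LA. Remarks on the maximum correlation coefficient. \emph{Bernoulli} 2001;7:343--350.

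\bibitem{Hoeffding1948} Hoeffding W. A class of statistics with asymptotically normal distribution. \emph{Ann Math Statist} 1948;19:293--325.

\bibitem{ODonnell2014} O'Donnell R. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\end{thebibliography}

\end{document}
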